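\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On Workflow Satisfiability in Hierarchies of Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{workflow satisfiability problem} (WSP) asks for an assignment of $k$ steps to authorized users that respects given constraints. In an organization with $r$ nested levels of units, a class-independent constraint restricts which steps are performed in a common unit of one level. WSP with such constraints is known to be fixed-parameter tractable (FPT) when $k$ and $r$ are both parameters. We ask for which constraints the parameter $r$ is needed.

We answer this for every language of class-independent constraints, under the conventions that constraints can be evaluated in polynomial time and may repeat a step in their scope. WSP is FPT in $k$ alone if every constraint of the language has an exchange property that we call \emph{mixability}, and is W[1]-hard otherwise. The same dichotomy holds for Valued WSP, where mixability becomes a weak form of supermodularity. If constraints carry penalties but authorizations do not, exactly one more tractable case appears. Our algorithm for mixable constraints takes time $O^*(2^{2k\log k})$ at every depth. Lowering the constant $2$, for constraints of unbounded arity, would reduce the exponent of hyperclique detection by a fraction independent of the uniformity.
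\end{abstract}

\section{Introduction}

Business rules often refer to the units of an organization. An order and its receipt may have to be handled in one department, or the steps of a confidential process may be confined to at most three teams. The {\sc Workflow Satisfiability Problem} (WSP) asks whether the $k$ steps of a process can be given to authorized users so that all such rules are obeyed. Since $k$ is usually small, the problem has been studied with $k$ as the parameter, starting with Wang and Li~\cite{WaLi}. Cohen et al.~\cite{Cohen} showed that it is fixed-parameter tractable (FPT) for all \emph{user-independent} (UI) constraints, which depend only on which steps share a user. Crampton, Gutin and Karapetyan~\cite{Valued} extended this to {\sc Valued WSP}, where rules and authorizations may be broken at a price.

Crampton, Gagarin, Gutin, Jones and Wahlstr\"om~\cite{CI} introduced \emph{class-independent} (CI) constraints, which depend only on which steps share a unit of a given level. For a hierarchy with $r$ levels, they solved WSP with CI constraints in time $O^*(2^{k\log((r+1)k)})$, and they treated $r$ as a second parameter.\footnote{Logarithms are binary, and $O^*$ hides factors polynomial in the input size.} On the other hand, Crampton, Gutin and Yeo~\cite[Theorem~5.4]{CGY} had handled some simple CI constraints by dynamic programming over the hierarchy, with no exponential dependence on $r$. This raises a question: \emph{which constraints make the depth of the hierarchy a necessary parameter?} The question concerns deep hierarchies, such as those obtained by hierarchical clustering of the users, where $r$ can be as large as the number of users.

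We give a complete answer. Suppose that a constraint accepts a partition $P$ of its steps into units, and also a refinement $Q$ of $P$. We call the constraint \emph{mixable} if it must then accept every partition obtained by refining some blocks of $P$ as in $Q$ and leaving the others intact. For every language of CI constraints, WSP is FPT in $k$ alone if all members of the language are mixable, and W[1]-hard otherwise. As usual for constraint languages, a step may occur more than once in a scope, and we assume that constraints can be evaluated in polynomial time. Separation-of-duty, binding-of-duty, at-most, at-least and regular constraints are all mixable. The rule ``if $s_1$ and $s_2$ share a unit, then so do $s_3$ and $s_4$'' is not.

We prove the classification for {\sc Valued WSP} as well. There it is sensitive to the prices. The at-most-3 constraint on five steps, used in the experiments of~\cite{CI,Valued}, is tractable if every excess unit is charged equally, and W[1]-hard if a violation is charged once. When only the constraints carry prices, there is exactly one more tractable case: languages in which separating steps never increases a penalty.

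The algorithm for mixable constraints runs in time $O^*(2^{2k\log k})$, even if up to $k$ levels carry arbitrary CI constraints. For such instances it improves on the bound of~\cite{CI} once $r\ge k$. Our last result is that, when arities are unbounded, the constant $2$ cannot be lowered without speeding up hyperclique detection by a fraction of the exponent that is independent of the uniformity. Earlier running-time lower bounds for WSP~\cite{Cohen,GW} assume the Exponential Time Hypothesis or its strong form. Refutations of that hypothesis have recently been announced (see~\cite{ALPPW}), and we do not use it.

The closest classification that we know of is due to Jonsson et al.~\cite{JLVW}. They study constraint satisfaction with few variables, where relations are applied to unary images of the variables, for instance to thresholds in a linear order. Our reductions also encode numbers by thresholds. However, our constraints compare pairs of variables in a tree and may carry penalties, so they fall outside that model.

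Section~\ref{sec:wsp} defines the problems and the two classes of constraints. Section~\ref{sec:chains} proves the lemmas behind the main algorithm, and Section~\ref{sec:fpt} gives the algorithms. Section~\ref{sec:hard} proves hardness and states the classification. Section~\ref{sec:two} concerns the constant in the exponent, and Section~\ref{sec:con} concludes.

\section{Workflow Satisfiability in a Hierarchy}\label{sec:wsp}

Let $S$ be a set of $k$ \emph{steps} and $U$ a set of $n$ \emph{users}. A \emph{hierarchy} is a sequence $\sim_1,\dots,\sim_r$ of equivalence relations on $U$, each refining the previous one. We assume that $\sim_r$ is equality, appending a level if necessary, and we let $\sim_0$ have the single class $U$. A \emph{plan} is a map $\pi:S\to U$. Its \emph{pattern} $P_q(\pi)$ on level $q$ is the partition of $S$ in which $s$ and $s'$ share a block if and only if $\pi(s)\sim_q\pi(s')$.

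We write $[d]=\{1,\dots,d\}$. For partitions of a common set, $Q\preceq P$ means that $Q$ refines $P$. If $Z$ is a union of blocks of $P$, then $P|_Z$ is the set of those blocks and $\bar Z$ is the complement of $Z$.

\subsection{The Problems}

A \emph{penalty function} of arity $d$ maps the partitions of $[d]$ to $\mathbb Z_{\ge0}\cup\{\infty\}$. A \emph{constraint} consists of a penalty function $\varphi$, a \emph{scope} $(s_1,\dots,s_d)$ of not necessarily distinct steps, and a level $q\in[r]$. Its cost under $\pi$ is $\varphi(P)$, where $i$ and $j$ share a block of $P$ if and only if $\pi(s_i)\sim_q\pi(s_j)$. A function with values in $\{0,\infty\}$ is \emph{crisp}, and it \emph{accepts} the arguments on which it is $0$. The crisp constraints are the CI constraints of~\cite{CI}, and those on level $r$ are the UI constraints.

A \emph{language} $\Gamma$ is a set of penalty functions. An instance of {\sc Valued WSP}$(\Gamma)$ consists of $S$, $U$, a hierarchy, a list of constraints with functions from $\Gamma$ (repetitions allowed), and \emph{authorization weights} $\omega:S\times U\to\mathbb Z_{\ge0}\cup\{\infty\}$. The total cost of the constraints on level $q$ is a function $\Phi_q$ of the pattern on that level. The task is to minimize
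\[
 \sum_{s\in S}\omega(s,\pi(s))+\sum_{q=1}^r\Phi_q(P_q(\pi)).
\]
Hardness statements refer to deciding whether the minimum is at most a given budget. If $\Gamma$ and $\omega$ are crisp, we obtain WSP$(\Gamma)$. We assume throughout that constraints can be evaluated in time polynomial in the input size. \emph{The depth $r$ is part of the input, and the only parameter is $k$.}

\subsection{Mixable and Separating Constraints}

\begin{definition}
Let $Q\preceq P$ and let $Z$ be a union of blocks of $P$. The \emph{mixtures} of $P$ and $Q$ along $Z$ are
\[
 M=P|_Z\cup Q|_{\bar Z}\qquad\text{and}\qquad M'=Q|_Z\cup P|_{\bar Z}.
\]
A function $\varphi$ is \emph{mixable} if, for all such $P$, $Q$ and $Z$,
\begin{equation}\label{eq:mix}
 \varphi(M)+\varphi(M')\le\varphi(P)+\varphi(Q).
\end{equation}
It is \emph{separating} if $\varphi(Q)\le\varphi(P)$ whenever $Q\preceq P$.
\end{definition}

The join and meet of $M$ and $M'$ are $P$ and $Q$. Thus~\eqref{eq:mix} is the supermodular inequality, required only for special pairs in the partition lattice.

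Passing from partitions of $S$ to the induced partitions of the positions of a scope preserves refinements and mixtures. Both properties are also preserved by sums. Hence $\Phi_q$ is mixable (separating) if all constraints on level $q$ are.

Following~\cite{CGY}, a crisp function is \emph{regular} if it accepts every partition each of whose blocks occurs in some accepted partition.

\begin{proposition}\label{prop:ex}\mbox{}
\begin{enumerate}
\item[(i)] Every penalty function of arity at most $3$ is mixable.
\item[(ii)] A crisp function is mixable if it is regular, or if its accepted partitions are closed under refinement, closed under coarsening, or pairwise incomparable.
\item[(iii)] Let $\gamma:[d]\to\mathbb Z_{\ge0}$. The function $P\mapsto\gamma(|P|)$ is mixable if and only if $\gamma$ is convex on $\{2,\dots,d\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $P$ and $Q$ agree on $Z$ or on $\bar Z$, then $\{M,M'\}=\{P,Q\}$ and~\eqref{eq:mix} is trivial. Otherwise $|Z|,|\bar Z|\ge2$, which proves (i).

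For (ii), we may assume that $P$ and $Q$ are accepted. Both mixtures lie between $Q$ and $P$ and consist of blocks of $P$ and $Q$, so they are accepted in each of the four cases.

For (iii), in a non-trivial case $P,M,M',Q$ have $a$, $a+i$, $a+j$ and $a+i+j$ blocks, for some $a\ge2$ and $i,j\ge1$. So convexity suffices. Conversely, if $2\le a\le d-2$, we obtain the case $i=j=1$ by merging two disjoint pairs of blocks in a partition with $a+2$ blocks.
\end{proof}

\begin{example}
The rule ``$s_1\sim s_2$ implies $s_3\sim s_4$'' accepts $12|34$ and $1|2|3|4$, but rejects their mixture $12|3|4$. It is therefore not mixable.
\end{example}

\begin{example}\label{ex:atmost}
The crisp at-most-3 constraint on five steps is closed under coarsening, and hence mixable. In~\cite{Valued} it is given the penalties $0,0,0,5,10$ for $1,\dots,5$ blocks. This function is also mixable. If $10$ is replaced by $9$, or by $5$, it is neither mixable nor separating.
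\end{example}

\section{Chains and Block Functions}\label{sec:chains}

The distinct patterns of a plan form a chain of at most $k$ partitions. The number of such chains depends only on $k$. The dependence on $r$ in~\cite{CI} comes from also enumerating the levels at which the pattern changes. To avoid this, we replace each $\Phi_q$ by a function that treats blocks independently.

A \emph{block function} $\psi$ assigns a value in $\mathbb Z\cup\{\infty\}$ to every non-empty subset of $S$, and is stored as the list of its finite values. For a partition $K$ of $S$ we write $\psi(K)=\sum_{B\in K}\psi(B)$. The next lemma is modelled on Edmonds' greedy construction~\cite{Edmonds} of a modular bound on a submodular set function that is tight on a given chain.

\begin{lemma}\label{lem:chain}
Let $\Phi$ be a mixable function on the partitions of $S$ that can be evaluated in polynomial time, and let $\mathcal C$ be a chain of partitions. In polynomial time we can compute a block function $\psi$ such that $\Phi(K)\le\psi(K)$ for every partition $K$, with equality for all $K\in\mathcal C$.
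\end{lemma}
\begin{proof}
Delete from $\mathcal C$ the partitions of infinite cost, for which equality will follow from the inequality. If nothing remains, take $\psi\equiv\infty$.

Suppose that $P\succ Q$ are consecutive in the chain and that $Q$ splits more than one block of $P$. Insert between them a mixture that splits only one of these blocks. By~\eqref{eq:mix}, its cost is finite. After fewer than $k$ insertions we have a chain $P_1\succ\dots\succ P_m$ of finite costs, in which $P_{i+1}$ arises from $P_i$ by splitting a single block $B_i$ into two or more parts.

Let $\delta_i=\Phi(P_{i+1})-\Phi(P_i)$ and $\mathcal B=P_1\cup\dots\cup P_m$. Any two members of $\mathcal B$ are disjoint or nested. Fix a step $s_0$. For $B\in\mathcal B$, define
\[
 \psi(B)=-\sum_{i:\,B_i\subseteq B}\delta_i+
 \begin{cases}\Phi(P_m)&\text{if }s_0\in B,\\0&\text{otherwise,}\end{cases}
\]
and let $\psi(B)=\infty$ for all other sets. It remains to consider partitions $K\subseteq\mathcal B$. Let $I(K)$ be the set of $i\in[m-1]$ such that $B_i$ is not contained in a block of $K$. Then
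\begin{equation}\label{eq:psi}
 \psi(K)=\Phi(P_m)-\sum_{i\notin I(K)}\delta_i=\Phi(P_1)+\sum_{i\in I(K)}\delta_i .
\end{equation}
Since $I(P_j)=[j-1]$, we have $\psi(P_j)=\Phi(P_j)$ for all $j$.

For the inequality, let $K_i$ consist of the inclusion-maximal members of $K\cup P_i$. This is a partition, and $P_i\preceq K_i$. As $P_m\preceq K\preceq P_1$, we have $K_1=P_1$ and $K_m=K$. If $i\notin I(K)$, then $K_{i+1}=K_i$.

Now let $i\in I(K)$. Every block of $K$ that meets $B_i$ is a proper subset of $B_i$. Such a block belongs to some $P_j$ with $j>i$, and so lies in a block of $P_{i+1}$. Hence $B_i$ is a block of $K_i$, and $K_{i+1}$ arises from $K_i$ by replacing $B_i$ with $P_{i+1}|_{B_i}$. The mixtures of $K_i$ and $P_{i+1}$ along $B_i$ are therefore $P_i$ and $K_{i+1}$. By~\eqref{eq:mix},
\[
 \Phi(K_{i+1})\le\Phi(K_i)+\Phi(P_{i+1})-\Phi(P_i)=\Phi(K_i)+\delta_i .
\]
Combining these steps for $i=1,\dots,m-1$ and using~\eqref{eq:psi} gives $\Phi(K)\le\psi(K)$.
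\end{proof}

Block functions can be optimized by dynamic programming over the hierarchy, in the manner of~\cite{CGY}.

\begin{lemma}\label{lem:dp}
Given block functions $\psi_1,\dots,\psi_r$, we can find in time $O^*(3^k)$ a plan that minimizes $\sum_s\omega(s,\pi(s))+\sum_q\psi_q(P_q(\pi))$.
\end{lemma}
\begin{proof}
Put $\psi_0\equiv0$. For a class $V$ of $\sim_q$ and a set $T\subseteq S$, let $f_q(V,T)$ be the minimum, over maps from $T$ to $V$, of the authorization weight plus the values under $\psi_q,\dots,\psi_r$ of the blocks into which $T$ is divided on the respective levels. Then $f_q(V,\emptyset)=0$. For $T\ne\emptyset$ and $q<r$,
\begin{align*}
 f_r(\{u\},T)&=\psi_r(T)+\sum_{s\in T}\omega(s,u),\\
 f_q(V,T)&=\psi_q(T)+\min\sum_{i=1}^t f_{q+1}(V_i,T_i).
\end{align*}
Here $V_1,\dots,V_t$ are the classes of $\sim_{q+1}$ in $V$, and the minimum is over the ways of writing $T$ as a disjoint union of possibly empty sets $T_1,\dots,T_t$. Adding the $V_i$ one at a time, we compute this minimum for all $T$ with $O(t3^k)$ operations. There are at most $(r+1)n$ classes in total. The optimum is $f_0(U,S)$, and a plan is recovered by tracing back.
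\end{proof}

\section{FPT Algorithms}\label{sec:fpt}

\subsection{Mixable Constraints}

We allow some levels to carry arbitrary constraints. In particular, the following theorem needs no restriction on the UI constraints.

\begin{theorem}\label{thm:mix}
Suppose we are given an instance of {\sc Valued WSP} and a set $E$ of at most $k$ levels, such that all constraints on the other levels are mixable. Then an optimal plan can be found in time $O^*(2^{2k\log k})$.
\end{theorem}
\begin{proof}
Enumerate the maximal chains $\mathcal C$ of partitions of $S$. For each, enumerate the choices of $R_q\in\mathcal C$, $q\in E$, such that $R_{q'}\preceq R_q$ whenever $q<q'$. For $q\notin E$, obtain $\psi_q$ from $\Phi_q$ and $\mathcal C$ by Lemma~\ref{lem:chain}. For $q\in E$, let $\psi_q$ be $\Phi_q(R_q)$ on one block of $R_q$, zero on its other blocks, and $\infty$ on all other sets. Apply Lemma~\ref{lem:dp}, and return the plan with the least value over all iterations.

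In every iteration, $\psi_q(K)\ge\Phi_q(K)$ for all $q$ and $K$. So the true cost of the returned plan is at most its computed value. Now let $\pi^*$ be an optimal plan. In some iteration, $\mathcal C$ contains all patterns of $\pi^*$ and $R_q=P_q(\pi^*)$ for all $q\in E$. There $\psi_q(P_q(\pi^*))=\Phi_q(P_q(\pi^*))$ for every $q$, so the computed value is at most the cost of $\pi^*$. Hence the returned plan is optimal.

A maximal chain is built from the singletons by merging two blocks at a time, so there are $\prod_{i=2}^k\binom i2=k!(k-1)!/2^{k-1}$ of them. Each has $k$ members, and gives $\binom{|E|+k-1}{|E|}\le4^k$ choices of the $R_q$. The total time is $O^*(6^k(k!)^2)$. By Stirling's formula and $6<e^2$, this is $O^*(k^{2k})$.
\end{proof}

\subsection{Separating Constraints}

Separating functions need not be mixable. An example is the function that charges $1$ if $s_1\sim s_2$ or $s_3\sim s_4$, and $0$ otherwise. With crisp authorizations they are tractable for a different reason: few users need to be considered. The argument is of the representative-set type~\cite{Monien}.

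\begin{lemma}\label{lem:rep}
Given $W\subseteq U$ and $p\ge0$, we can compute in polynomial time a set $W'\subseteq W$ with $|W'|\le2^p$ and the following property. Any family of at most $p$ classes, taken from any levels, that covers $W'$ also covers $W$.
\end{lemma}
\begin{proof}
If $|W|\le1$, take $W'=W$. Otherwise consider the first level on which $W$ meets $t\ge2$ classes, and let $W_1,\dots,W_t$ be the resulting parts of $W$. Every class of every level either contains $W$ or meets at most one part.

If $t>p$, take one user from each of $p+1\le2^p$ parts. Among at most $p$ classes covering these users, one contains two of them and hence contains $W$.

If $t\le p$, let $W'$ be the union of the non-empty sets $W_i'$ obtained recursively from $W_i$ and $p-t+1$. Then $|W'|\le t2^{p-t+1}\le2^p$. Suppose that at most $p$ classes cover $W'$ and none contains $W$. Each part is met by at least one of them, and so by at most $p-t+1$. By induction, each part is covered.

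The recursion splits $W$ into disjoint sets, so it makes $O(|W|)$ calls.
\end{proof}

\begin{theorem}\label{thm:sep}
{\sc Valued WSP} with separating constraints and crisp authorizations can be solved in time $O^*(2^{k^2})$.
\end{theorem}
\begin{proof}
Let $W(s)$ be the set of users authorized for $s$, and obtain $W'(s)$ from Lemma~\ref{lem:rep} with $p=k-1$. Consider a plan $\pi$ of finite cost and a step $s$, and let $u=\pi(s)$. For every step $s'$ with $\pi(s')\ne u$, take the largest class that contains $\pi(s')$ but not $u$. These at most $k-1$ classes do not cover $W(s)$, so some $u'\in W'(s)$ avoids them all. Thus $u\nsim_q\pi(s')$ implies $u'\nsim_q\pi(s')$, for all $q$ and $s'$.

Reassigning $s$ to $u'$ therefore refines every pattern, and does not increase the cost. Doing this for each step in turn shows that it suffices to try the at most $2^{k(k-1)}$ plans with $\pi(s)\in W'(s)$ for all $s$.
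\end{proof}

\section{Hardness and the Classification}\label{sec:hard}

\subsection{Modules and Tables}\label{sec:tables}

We first build a hierarchy in which groups of steps choose their patterns from prescribed lists. Suppose the steps are divided into \emph{modules}, and fix an integer $D$. A \emph{row} for a module is a sequence $R_1\succeq\dots\succeq R_D$ of partitions of that module. Each module is given a \emph{table}, which is a non-empty list of rows numbered from $1$. Let $\tau$ be the greatest length of a table.

For each step $s$ and each row number $t$ in the table of its module, create a user $u(s,t)$. This user has weight $0$ for $s$ and $\infty$ for all other steps. Users of different modules are inequivalent on all levels $q\ge1$. For $s$ and $s'$ in the same module, we let $u(s,t)\sim_q u(s',t')$ if and only if
\begin{itemize}
\item $q\le\tau$ and $\min(t,q)=\min(t',q)$; or
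\item $q=\tau+j$ with $j\in[D]$, $t=t'$, and $s,s'$ share a block in the $j$th partition of row $t$.
\end{itemize}
Level $\tau+D+1$ is equality. These relations are nested. We call $\tau+1,\dots,\tau+D$ the \emph{table levels}.

A plan of finite authorization weight selects a row number $t(s)$ for each step. It is \emph{coherent} if $t$ is constant on every module. A coherent plan amounts to a choice of one row from each table. Its pattern on the $j$th table level is the union of the $j$th partitions of the chosen rows.

The \emph{table problem} for $\Gamma$ has as input the modules and tables, constraints from $\Gamma$ on the table levels, and a budget $\beta$ written in unary. It asks for a coherent plan of cost at most $\beta$. The parameter is again the number of steps.

\begin{lemma}\label{lem:clique}
If $\varphi$ is not mixable, then the table problem for $\{\varphi\}$ is W[1]-hard.
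\end{lemma}
\begin{proof}
Let $\varphi$ have arity $d$, and let $P,Q,Z$ violate~\eqref{eq:mix}. Then $Z$ and $\bar Z$ are non-empty, $a=\varphi(P)+\varphi(Q)$ is finite, and $b=\varphi(M)+\varphi(M')>a$.

We reduce from {\sc Clique}, which is W[1]-hard~\cite{DF}. Let $G$ be a graph on $[D]$ with at least one edge, and let $\kappa\ge2$ be the required clique size. For each $i\in[\kappa]$ create a module $S_i$, with one row for each vertex. For each two-element set $J\subseteq[\kappa]$ create a module $S_J$, with one row for each assignment of adjacent vertices to the two members of $J$.

For each of the $\kappa(\kappa-1)$ pairs $(i,J)$ with $i\in J$, create two $d$-tuples of new steps. In both tuples, the steps with positions in $Z$ belong to $S_i$ and the others to $S_J$. Impose $\varphi$ on both tuples on every table level.

Steps from different tuples never share a block in a row. In the row of $S_i$ for vertex $x$, the steps of the first tuple are partitioned as $P|_Z$ on the first $x$ table levels, and as $Q|_Z$ afterwards. For the second tuple, the change comes after $D-x$ levels. In a row of $S_J$ that assigns $y$ to $i$, the steps of the two tuples change from $P|_{\bar Z}$ to $Q|_{\bar Z}$ after $y$ and $D-y$ levels, respectively.

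Suppose these two rows are chosen. The first tuple has pattern $P$ on $\min(x,y)$ table levels, pattern $Q$ on $D-\max(x,y)$ of them, and one of the two mixtures on the remaining $|x-y|$. For the second tuple, the counts of $P$ and $Q$ are exchanged and the other mixture appears. Together the two tuples cost $Da$ if $x=y$, and
\[
 (D-|x-y|)\,a+|x-y|\,b>Da
\]
otherwise. Put $\beta=\kappa(\kappa-1)Da$. A coherent plan meets this budget if and only if every $S_J$ agrees with the vertices chosen by the modules $S_i$, $i\in J$. Such a plan exists if and only if $G$ has a clique of size $\kappa$. The construction takes polynomial time and has $2d\kappa(\kappa-1)$ steps.
\end{proof}

\subsection{Enforcing Coherence}

If binding-of-duty constraints are available, we can enforce coherence by requiring $s\sim_\tau s'$ for all $s,s'$ in a common module. In general we have to use the language itself.

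\begin{lemma}\label{lem:coherent}
The table problem for $\Gamma$ reduces in polynomial time to {\sc Valued WSP}$(\Gamma)$, with a linear increase in the number of steps, in each of the following cases:
\begin{enumerate}
\item[(a)] some $\chi\in\Gamma$ is not separating;
\item[(b)] some $\chi\in\Gamma$ is separating but not mixable.
\end{enumerate}
In case (a), the resulting authorizations are crisp.
\end{lemma}
\begin{proof}
We add steps, constraints and authorization weights, and call the added cost the \emph{surcharge}. We shall arrange that, among plans of finite authorization weight, the surcharge is at least a known integer $\beta_0$. Equality will imply coherence on the original steps, and every coherent plan will have an extension attaining equality. Now repeat each added constraint $\beta+1$ times and multiply the added weights by $\beta+1$. Since finite costs are non-negative integers, the budget $(\beta+1)\beta_0+\beta$ can be met if and only if the table problem has a solution.

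In both cases we use a constant number of new \emph{isolated} steps. Each has a single authorized user, who is alone in its class on every level $q\ge1$.

(a) Choose $Q\prec P$ with $\chi(P)<\chi(Q)$. By following a maximal chain from $P$ to $Q$, we may assume that $Q$ arises by splitting one block of $P$ into two parts $Y$ and $Y'$. For distinct steps $s,s'$ of a module, impose $\chi$ on level $\tau$. Put $s$ in all positions of $Y$, put $s'$ in all positions of $Y'$, and fill each other block of $P$ with its own isolated step. This constraint costs $\chi(P)$ if $t(s)=t(s')$, and $\chi(Q)$ otherwise, as required.

(b) Let $P,Q,Z$ violate~\eqref{eq:mix} for $\chi$. Then $\chi(P)$ is finite, so $\chi$ is finite on all refinements of $P$. Choose chains $P|_Z=A_0\succ\dots\succ A_a=Q|_Z$ and $P|_{\bar Z}=B_0\succ\dots\succ B_b=Q|_{\bar Z}$ in which each step splits one block into two. Write $\chi_{i,j}=\chi(A_i\cup B_j)$. Then
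\[
 \sum_{i<a}\sum_{j<b}(\chi_{i+1,j}+\chi_{i,j+1}-\chi_{i,j}-\chi_{i+1,j+1})
 =\chi_{a,0}+\chi_{0,b}-\chi_{0,0}-\chi_{a,b}>0 .
\]
Fix $i$ and $j$ for which the summand, $\Delta$ say, is positive. Let the corresponding splits produce the blocks $Y_1,Y_2$ in $Z$ and $Y_3,Y_4$ in $\bar Z$.

Fill $Y_1,Y_2,Y_3,Y_4$ with steps $s,z,s^*,z^*$, respectively, and each other block of $A_i\cup B_j$ with its own isolated step. Suppose that neither of $s,z$ shares a class with either of $s^*,z^*$. Let $x\in\{0,1\}$ indicate whether $s$ and $z$ share a class, and let $y$ do the same for $s^*$ and $z^*$. Then two copies of this constraint cost
\begin{equation}\label{eq:bits}
 \alpha+\lambda x+\mu y+\Delta|x-y|,
\end{equation}
where $\alpha=2\chi_{i+1,j+1}$, $\lambda=2\chi_{i,j+1}-\alpha-\Delta$ and $\mu=2\chi_{i+1,j}-\alpha-\Delta$.

For each original module $S'$ add three steps $z,s^*,z^*$. Their users are $u(z,\tau)$, $u(z^*,\tau)$, and $u(s^*,t)$ for $t\in[\tau]$. On levels $1,\dots,\tau$, these users follow the rule of Section~\ref{sec:tables}, with $z$ counted as part of $S'$ and $\{s^*,z^*\}$ as a new module. On later levels each is alone in its class. For every $s\in S'$, impose two copies of the above constraint on each level $q\le\tau$.

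On level $q$ we have $x=1$ exactly when $q\le t(s)$, and $y=1$ exactly when $q\le t(s^*)$. Summing~\eqref{eq:bits} over the levels gives
\[
 \alpha\tau+\lambda t(s)+\mu t(s^*)+\Delta|t(s)-t(s^*)| .
\]
For $s\in S'$, give $u(s,t)$ the weight $|\lambda|\tau-\lambda t$ for $s$. Give $u(s^*,t)$ the weight $|S'|(|\mu|\tau-\mu t)$ for $s^*$. These weights are non-negative and cancel the linear terms. The surcharge for $S'$ is thus a constant plus $\Delta\sum_{s\in S'}|t(s)-t(s^*)|$, as required.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language. Under the conventions of Section~\ref{sec:wsp} (polynomial-time evaluation, repeated steps allowed in scopes, depth part of the input), the following hold for the parameter $k$.
\begin{enumerate}
\item[(i)] {\sc Valued WSP}$(\Gamma)$ is FPT if all functions in $\Gamma$ are mixable, and W[1]-hard otherwise.
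\item[(ii)] {\sc Valued WSP}$(\Gamma)$ with crisp authorizations is FPT if all functions in $\Gamma$ are mixable or all are separating, and W[1]-hard otherwise.
\item[(iii)] If $\Gamma$ is crisp, then WSP$(\Gamma)$ is FPT if all functions in $\Gamma$ are mixable, and W[1]-hard otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithms are given by Theorems~\ref{thm:mix} and~\ref{thm:sep}. Suppose that $\varphi\in\Gamma$ is not mixable, so that the table problem for $\Gamma$ is W[1]-hard by Lemma~\ref{lem:clique}. One of the cases of Lemma~\ref{lem:coherent} applies with $\chi=\varphi$, which proves (i). If some function in $\Gamma$ is not separating, case (a) applies, which proves (ii). Finally, a crisp separating function is mixable by Proposition~\ref{prop:ex}(ii), so (iii) is a special case of (ii).
\end{proof}

\section{The Constant in the Exponent}\label{sec:two}

With UI constraints alone, WSP can be solved in time $O^*(2^{k\log k})$~\cite{Cohen}. Theorem~\ref{thm:mix} has twice this exponent, because it enumerates chains of partitions. We now relate the factor $2$ to hyperclique detection.

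A \emph{$g$-clique} in an $h$-uniform hypergraph is a set of $g$ vertices all of whose $h$-subsets are edges. It was recently shown that exhaustive search for this problem can be beaten~\cite{ALPPW,Fischer}. In particular, for every $h\ge2$ there is $\varepsilon_h>0$ such that, for every $g>h$, time $O(\nu^{(1-\varepsilon_h)g})$ suffices on $\nu$ vertices~\cite[Theorem~2.1]{Fischer}. We know of no such result in which the saving is independent of $h$.

As in the reduction of Gutin and Wahlstr\"om~\cite{GW}, we store about $\log k$ bits in a step by attaching it to one of many reference steps. We store as many bits again in the order in which the steps become detached.

\begin{theorem}\label{thm:two}
Let $0<\varepsilon\le1$. Suppose that WSP with crisp mixable constraints of unbounded arity, each given by its list of accepted partitions, can be solved in time $O^*(2^{(2-\varepsilon)k\log k})$. Then for every $h\ge2$ and all sufficiently large $g$, a $g$-clique in an $h$-uniform hypergraph with $\nu$ vertices can be detected in time $O(\nu^{(1-\varepsilon/3)g})$.
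\end{theorem}
\begin{proof}
Let the hidden polynomial have degree $\eta\ge1$, and fix $g>36h\eta/\varepsilon$. Choose an integer $c$ such that $g+2\binom gh\le\varepsilon gc/12$. These numbers are constants, while $\nu\to\infty$. Let $L$ be the least positive integer with $(L^2/e)^{cL}\ge\nu$. Then $2cL\log L=(1+o(1))\log\nu$. We may assume that the hypergraph has an edge.

\medskip\noindent{\bf Encoding the vertices.}
A \emph{code} is a pair of maps $a,b:[cL]\to[L]$ in which $b$ takes each value exactly $c$ times. There are $L^{cL}(cL)!/(c!)^L\ge(L^2/e)^{cL}\ge\nu$ codes, so we can give the vertices distinct codes in time $\nu^{1+o(1)}$.

Take $cL$ \emph{mobile} steps and $L$ \emph{reference} steps. For a vertex $v$ with code $(a,b)$ and for $\ell\in[L+1]$, let
\[
 X_\ell(v)=\{(j,a(j)):j\in[cL],\ b(j)\ge\ell\}.
\]
Regard $(j,i)$ as an edge between mobile step $j$ and reference step $i$. Let $\Pi_\ell(v)$ be the partition of the $(c+1)L$ steps into the connected components defined by $X_\ell(v)$. Then $\Pi_1(v)\succeq\dots\succeq\Pi_L(v)$. Moreover, $\Pi_\ell(v)$ determines $X_\ell(v)$ and has $L+c(\ell-1)$ blocks, whatever $v$ is.

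Identify $[cL]\times[L]$ with $[cL^2]$. The \emph{fingerprint} of $\Pi_\ell(v)$ is the vector of power sums $\sum_{x\in X_\ell(v)}x^p$, $p\in[c]$. Since $X_{L+1}(v)=\emptyset$, the $L$ fingerprints of $v$ determine the first $c$ power sums of each set $X_\ell(v)\setminus X_{\ell+1}(v)$. This set has $c$ elements, so Newton's identities recover it. Hence the fingerprints determine the code, and so the vertex.

Each power sum is at most $(cL^2)^{c+1}$. We can therefore encode $h$-tuples of fingerprints injectively by integers in $[F]$, where $F=L^{O(1)}$. For a tuple $\mathbf v$ of $h$ vertices, let $\sigma_\ell(\mathbf v)\in[F]$ encode the fingerprints of their partitions $\Pi_\ell$. Then $\sigma_1(\mathbf v),\dots,\sigma_L(\mathbf v)$ determine $\mathbf v$.

\medskip\noindent{\bf The instance.}
Use the construction of Section~\ref{sec:tables} with $D=LF$ table levels, indexed by the pairs $(\ell,z)\in[L]\times[F]$ in lexicographic order. There are two kinds of module.
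\begin{itemize}
\item For $i\in[g]$, the module $S_i$ is a copy of the mobile and reference steps. It has a row for each vertex $v$, whose partition on level $(\ell,z)$ is $\Pi_\ell(v)$.
\item For each $h$-subset $J$ of $[g]$, the module $S_J$ consists of $L$ disjoint pairs of steps. It has a row for each tuple $\mathbf w=(w_i)_{i\in J}$ whose entries form an edge. In this row, steps of different pairs never share a block. The $\ell$th pair is a block up to and including level $(\ell,\sigma_\ell(\mathbf w))$, and is split afterwards.
\end{itemize}
Enforce coherence by binding-of-duty constraints on level $\tau$. These are mixable by Proposition~\ref{prop:ex}(i).

For each $J$ and each level $(\ell,z)$, add a crisp constraint whose scope consists of the modules $S_i$, $i\in J$, and the $\ell$th pair of $S_J$. It accepts one partition for each tuple $\mathbf v=(v_i)_{i\in J}$ of vertices. This partition consists of $\Pi_\ell(v_i)$ on each $S_i$, together with the pair as one block if $z\le\sigma_\ell(\mathbf v)$, and as two blocks otherwise.

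Suppose that one accepted partition refines another. Their restrictions to $\bigcup_{i\in J}S_i$ have equally many blocks, and so coincide. This restriction determines $\sigma_\ell(\mathbf v)$ and hence the state of the pair, so the two partitions are equal. By Proposition~\ref{prop:ex}(ii), the constraint is mixable.

Consider a coherent plan in which the modules $S_i$, $i\in J$, choose $\mathbf v$ and $S_J$ chooses $\mathbf w$. It satisfies all constraints for $J$ if and only if $\sigma_\ell(\mathbf v)=\sigma_\ell(\mathbf w)$ for every $\ell$, that is, if and only if $\mathbf v=\mathbf w$. Thus the instance is satisfiable if and only if the hypergraph has a $g$-clique.

\medskip\noindent{\bf Running time.}
We have $k=g(c+1)L+2L\binom gh\le(1+\varepsilon/12)gcL$, and so
\[
 (2-\varepsilon)k\log k\le\bigl((1-5\varepsilon/12)g+o(1)\bigr)\log\nu .
\]
Also $\tau\le\nu^h$, and $k$ and $D$ are $\nu^{o(1)}$. So there are at most $\nu^{h+o(1)}$ users and levels. There are $\nu^{o(1)}$ constraints, each listing at most $\nu^h$ partitions. The instance can thus be written down in time $O(\nu^{3h})$. The assumed algorithm solves it in time $\nu^{(1-5\varepsilon/12)g+3h\eta+o(1)}$. Since $3h\eta<\varepsilon g/12$, this is $O(\nu^{(1-\varepsilon/3)g})$.
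\end{proof}

\section{Conclusion}\label{sec:con}

Unless $\mathrm{FPT}=\mathrm{W[1]}$, the depth of the hierarchy can be dropped as a parameter of WSP, and of {\sc Valued WSP}, exactly for the mixable languages. These include the standard business rules, but Example~\ref{ex:atmost} shows that a small change of prices can cross the boundary.

Two questions remain. The constraints in Theorem~\ref{thm:two} have large scopes, and we do not know whether every finite mixable language admits time $O^*(2^{(1+o(1))k\log k})$. We also have not classified constraints that refer to several levels at once.

\end{document}
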